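# Efficient information in non-regular semiparametric Gaussian white noise models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the center of symmetry, or the period, of an unknown and possibly non-differentiable signal in white noise. To a class of signals and a cut-off $K$ we attach a number $I$: the expected Fisher information of the posterior mean of the signal, minimized over priors on the class. Suppose that the center is known up to a small multiple of $1/K$ and that $I/K^2$ is large. We prove that the minimax quadratic risk of estimators using $K$ frequencies is then $1/I$, up to factors arbitrarily close to one in the risk and in the noise level. This holds for every class, with constants independent of the class and of $K$.

The result extends to the non-localized problem and to all estimators if the information grows regularly with the cut-off and the remaining frequencies can be made undetectable. For the period, we also assume a bounded class, a first harmonic bounded below and a parameter range shorter than an octave. When $I$ is only of order $K^2$, the same conditions give bounds free of logarithmic factors. As an application, we show that the rates of Castillo and Cator for the center cannot be improved, and we find exact constants for irregularity $1/4\le\alpha<1$.

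## 1 Introduction and main results

**The models.** In the *translation model* the data are
$$dY(t)=f(t-\theta)\,dt+\varepsilon\,dW(t),\qquad |t|\le 1/2,\quad |\theta|\le\tau_0<1/4, \tag{1.1}$$
with $f$ even, 1-periodic and locally square integrable. In the *period model* $f$ need not be even, and the data are
$$dX(t)=f(t/\theta)\,dt+dW(t),\qquad |t|\le T/2,\quad \theta\in[\theta_1,\theta_2]. \tag{1.2}$$
In both cases $W$ is a Brownian motion, and $f$ is only known to lie in a class $\mathcal F$.

**Context.** For smooth $f$, the efficient information in (1.1) is $\varepsilon^{-2}\|f'\|^2$, whether or not $f$ is known. Dalalyan, Golubev and Tsybakov [6] showed over Sobolev-type balls that the risk of estimating $f'$ enters at second order. For (1.2), see [9, 3, 16].

When $\|f'\|=\infty$ this theory gives no bound. Fast rates for known $f$ are classical [11]. Castillo and Cator [4] proved that fast, though slower, rates survive for unknown $f$ over classes that force the Fisher information of the sieve to grow. Their upper and lower bounds differ by a power of $\varepsilon$, and they conjectured that their upper bound can be improved. For samples from a non-smooth symmetric density, recent work compares attainable rates with those for a known density [5, 17].

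These results concern rates over particular classes. They leave open what replaces the efficient information, that is, which number gives the best attainable variance when the nuisance is irregular and its class is arbitrary.

**Main results.** We show that, under the conditions stated below, this number is the Fisher information of the *denoised* signal under a least favourable prior.

The lower bound is the van Trees argument, used in [6] with Gaussian priors. Posterior means also appear in the efficient score of errors-in-variables models with i.i.d. incidental parameters [1].

Our contribution is that the bound is attained without convexity, independence, smoothness or entropy assumptions. The obstacle is that the optimal denoiser for a general class may need the signal exactly aligned, while the alignment is the unknown parameter. Searching over alignments costs a logarithm, and requires a bound on $f$. Lemma 2.1 shows that the true cost is a universal constant.

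### 1.1 The information of the denoised signal

Let $f^{[K]}$ be the projection of $f$ on the frequencies $|k|\le K$. For even $f$ and $k\ge1$, put $f_k=\sqrt2\int_0^1f(t)\cos(2\pi kt)dt$. Priors are finitely supported unless stated otherwise. For $f$ drawn from a prior $\Pi$ on $\mathcal F$, set
$$\hat f=\mathbf E\big[f^{[K]}\mid f^{[K]}+\varepsilon\dot W\big],\qquad I_\varepsilon(K)=\varepsilon^{-2}\inf_\Pi\mathbf E\|\hat f'\|^2 . \tag{1.3}$$
The parameter $\theta$ plays no part in this definition. By Jensen's inequality, $I_\varepsilon(K)$ is nonincreasing in $\varepsilon$ and nondecreasing in $K$. Any prior bounds it from above. Any estimator $G$ of $(f^{[K]})'$, based on the observation in (1.3), bounds it from below:
$$I_\varepsilon(K)\ge\varepsilon^{-2}\inf_{f\in\mathcal F}\mathbf E_f\big[2\langle G,(f^{[K]})'\rangle-\|G\|^2\big]. \tag{1.4}$$

Two cases explain the definition.

- If $\mathcal F$ is convex, posterior means remain in the projected class. Then $I_\varepsilon(K)$ is the smallest parametric information, and nothing is lost.
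- If $\|(f^{[K]})'\|^2$ equals a constant $S$ on $\mathcal F$, then $\varepsilon^2I_\varepsilon(K)$ is $S$ minus the largest Bayes risk for the derivative.

### 1.2 The local problem

In model (1.1), let $R^{\rm loc}_\varepsilon(K,r)$ be the minimax quadratic risk for $\theta$ over $|\theta|\le r$ and $f\in\mathcal F$, among estimators using only the frequencies $|k|\le K$.

**Theorem 1.1.** *For each $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$, with the following property. For every class $\mathcal F$ of even functions, and all $\varepsilon,K$ such that $I_{(1+\eta)\varepsilon}(K)\ge CK^2$,*
$$\frac{1-\eta}{I_\varepsilon(K)}\ \le\ R^{\rm loc}_\varepsilon(K,c/K)\ \le\ \frac{1+\eta}{I_{(1+\eta)\varepsilon}(K)} .$$

The class may be unbounded, and $f'$ need not be consistently estimable. The condition $I\ge CK^2$ asks that the claimed error be smaller than the parameter interval.

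### 1.3 The global problem

#### 1.3.1 Estimation of the center of symmetry

Let $R_\varepsilon$ be the minimax quadratic risk in (1.1), among all estimators. To measure what the frequencies above $K$ can reveal, put
$$\Delta_\varepsilon(K)=\sup_{f\in\mathcal F}\ \inf_\Pi\ \mathrm{TV}\Big(\mathcal L(g-g^{[K]}+\varepsilon\dot W),\ \mathcal L(\varepsilon\dot W)\Big).$$
Here $g\sim\Pi$, and $\Pi$ ranges over priors on $\{g\in\mathcal F:g^{[K]}=f^{[K]}\}$. For instance, $\Delta_\varepsilon(K)=0$ if $\mathcal F$ is stable under $f\mapsto f^{[K]}$.

**Theorem 1.2.** *For each $\eta\in(0,1]$ there are $c,C>0$, depending only on $\eta$ and $\tau_0$, such that for every class of even functions and all $\varepsilon,K$,*
$$\frac{1-14\sqrt{\Delta_\varepsilon(K)}}{I_\varepsilon(K)+\pi^2/\tau_0^2}\le R_\varepsilon\le\frac{1+\eta}{I_{(1+\eta)\varepsilon}(K)}+C\sum_{k=1}^K\frac1{k^3}\exp\Big(-c\,\frac{I_{(1+\eta)\varepsilon}(k)}{k^2}\Big). \tag{1.5}$$

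The sum accounts for errors of a whole wavelength. We control it by a condition analogous to the one in [4], but imposed on the denoised signal.

**(G)** There are constants $\gamma,c_1>0$ such that $I_\sigma(k)\ge c_1(k/K)^{2-\gamma}I_\sigma(K)$ for $1\le k\le K$ and $\sigma\in[\varepsilon,2\varepsilon]$.

#### 1.3.2 Estimation of the period, and efficiency in both models

In model (1.2) we assume, for fixed positive constants,

**(P)** $\theta_2<2\theta_1$, and every $f\in\mathcal F$ satisfies $\|f\|\le L$ and $\big|\int_0^1f(t)e^{-2\pi it}dt\big|\ge\rho$.

Put $\varepsilon=T^{-1/2}$. In this model $R_\varepsilon$ denotes the minimax quadratic risk for the normalized frequency $\vartheta=T/(\sqrt{12}\,\theta)$.

**Theorem 1.3.** *Consider model (1.1), or model (1.2) under* **(P)**. *Let $\varepsilon\to0$, with $\mathcal F$ and $K$ allowed to depend on $\varepsilon$, and assume* **(G)**.

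*(i) If $\Delta_{\varepsilon/2}(K)\to0$ and $I_{2\varepsilon}(K)/K^2\to\infty$, then for each $\eta\in(0,1)$, eventually*
$$\frac{1-\eta}{I_{(1-\eta)\varepsilon}(K)}\le R_\varepsilon\le\frac{1+\eta}{I_{(1+\eta)\varepsilon}(K)}.$$

*(ii) If $\Delta_{\varepsilon/2}(K)\le10^{-3}$ and $I_{2\varepsilon}(K)\gtrsim K^2$, then $1/I_{\varepsilon/2}(K)\lesssim R_\varepsilon\lesssim1/I_{2\varepsilon}(K)$.*

### 1.4 Classes of irregular functions

Fix $0<\alpha<1$ and $M>0$. Define $a_k>0$ by $\sum_{k=1}^Kk^2a_k^2=MK^{2-2\alpha}$ for all $K\ge1$. Consider the classes of even functions
$$S_\alpha=\Big\{f:\ \sum_{k=1}^Kk^2f_k^2\ge MK^{2-2\alpha}\ \ \forall K\ge1\Big\},\qquad H_\alpha=\{f:\ |f_k|\ge a_k\ \ \forall k\ge1\}.$$
With $N$ standard normal, put
$$\varphi_S(s)=\frac{s^2}{1+s},\qquad \varphi_H(s)=s\,\mathbf E\tanh^2(s+\sqrt sN),\qquad k_0=\Big(\frac{M(2-2\alpha)}{\varepsilon^2}\Big)^{\frac1{1+2\alpha}}.$$

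**Theorem 1.4.** *In model (1.1), let $(\mathcal F,\varphi)$ be $(S_\alpha,\varphi_S)$ or $(H_\alpha,\varphi_H)$. As $\varepsilon\to0$,*
$$\begin{aligned}
1/R_\varepsilon&\sim4\pi^2k_0^3\int_0^\infty x^2\varphi(x^{-1-2\alpha})\,dx&&\text{if }1/4<\alpha<1,\\
1/R_\varepsilon&\sim6\pi^2M^2\varepsilon^{-4}\log(1/\varepsilon)&&\text{if }\alpha=1/4,\\
1/R_\varepsilon&\asymp\varepsilon^{-8/(1+4\alpha)}&&\text{if }0<\alpha<1/4.
\end{aligned}$$
*Moreover, let $\mathcal F$ be any nonempty subclass of $S_\alpha$ that is invariant under sign changes of the $f_k$ and satisfies $|f_k|\le Lk^{-1/2-\alpha}$. For a suitable $K$, it meets the assumptions of Theorem 1.3(i) if $\alpha\ge1/4$, and those of Theorem 1.3(ii) otherwise.*

The orders of magnitude hold for every class between $\{f:\int_0^1f=0,\ |f_k|=a_k\ \forall k\}$ and $S_\alpha$, even with different values of $M$ on the two sides. This includes the class of [4] when its norm bound is large enough. So the powers $\varepsilon^{3/(1+2\alpha)}$ and $\varepsilon^{4/(1+4\alpha)}$ obtained there for the error are optimal, contrary to the conjecture made there.

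### 1.5 Discussion and perspectives

The change of noise level in Theorem 1.1 cannot be removed. Take the signals with a single nonzero coefficient $f_k=\pm\varepsilon\sqrt{2\log K}$, where $K/2<k\le K$. Thresholding at $\varepsilon\sqrt{2\log K}$ in (1.4) gives $I_\varepsilon(K)\gtrsim K^2\log K$. However, under pure noise the likelihood ratio of the uniform mixture tends to $1/2$ in probability, as one sees by truncating at the same threshold. The mixtures at two values of $\theta$ therefore overlap, and the local risk is of order $K^{-2}$.

The sum in (1.5) is also needed. For the single signal $\cos2\pi t+\cos2\pi Kt$ with $K\gg1/\varepsilon$, shifts by multiples of $1/K$ show that $R_\varepsilon\gtrsim\varepsilon^2$. This is the order of the sum.

We make no claim of sharpness when detectable frequencies lie far beyond the inverse of the estimation error. The constant in case (ii) remains open. Our estimator uses a minimax denoiser for the class, which may be hard to compute.

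## 2 Proofs: upper bounds

Estimators may be randomized, since averaging out the randomization does not increase quadratic risk. The letter $\xi$ denotes a standard Gaussian vector, and the *precision* of $v+\sigma\xi$ is $\sigma^{-2}$. With auxiliary noise, such an observation can be split into independent observations of $v$ whose precisions sum to $\sigma^{-2}$. It can also be turned into $Bv+\sigma\xi'$ for any contraction $B$.

### 2.1 A two-channel model

Let $u_1,\dots,u_n\in[-2,2]$ be a family symmetric about zero, with mean square one. Put
$$b(x)=\frac1n\sum_j\cos(xu_j),\qquad s(x)=\frac1n\sum_ju_j\sin(xu_j),\qquad\psi=s/b.$$
On the complex disc $|x|\le1/4$, the functions $\log b$ and $\psi$ are analytic and bounded by a universal constant. Their $i$-th Taylor coefficients are thus $O(4^i)$. The first is even and vanishes at zero. The second is odd, with $\psi'(0)=1$.

Let $D$ be a diagonal matrix with entries in $[0,1]$, and let $\mathcal F\subset\mathbb R^d$. We observe, with independent noises,
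$$U=b(\delta D)f+\varepsilon\xi,\qquad V=s(\delta D)f+\varepsilon\xi',\qquad|\delta|\le h,\quad f\in\mathcal F. \tag{2.1}$$
For $\mathcal G\subset\mathbb R^d$, define
$$\mathcal E_\sigma(\mathcal G)=\sigma^{-2}\inf_{\Pi\text{ on }\mathcal G}\mathbf E\big\|D\,\mathbf E[v\mid v+\sigma\xi]\big\|^2 .$$
Throughout this section $0<\eta\le1/10$ and $0<h\le c_0\eta$, with $c_0$ a small universal constant. The next two lemmas are proved in Section 4.

**Lemma 2.1** (cost of misalignment). *Let $\mathcal G=\{b(tD)f:|t|\le h,\ f\in\mathcal F\}$. Then*
$$\mathcal E_{\sigma/\sqrt{1+3\eta}}(\mathcal G)\ge\mathcal E_\sigma(\mathcal F)-1/3 .$$

**Lemma 2.2** (finding a direction). *Let $\mathcal G\subset\mathbb R^d$ satisfy $\mathcal E_\sigma(\mathcal G)>A>0$. From $v+\sigma(1+\eta)^{-1}\xi$ one can produce a unit vector $g$ such that, for all $v\in\mathcal G$,*
$$\mathbf P_v\big(\langle g,Dv\rangle<(1-\eta)\sigma\sqrt A\big)\le e^{-\eta^4A/4}.$$

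**Proposition 2.3.** *Let $A=\mathcal E_{(1+\eta)^3\varepsilon}(\mathcal F)$. In (2.1) there is an estimator $\hat\delta\in[-h,h]$ such that, for all $\delta$ and $f$,*
$$\mathbf E(\hat\delta-\delta)^2\le\frac{1+C\eta}A+Ce^{-cA},\qquad\mathbf P(|\hat\delta-\delta|>\eta h/2)\le Ce^{-cA}. \tag{2.2}$$
*Here $C$ is universal and $c>0$ depends only on $\eta,h$. The bounds persist if the mean of $(U,V)$ is perturbed by a deterministic vector of norm at most $\eta\varepsilon$.*

*Proof.* If $A\le1/\eta$, take $\hat\delta=0$. Otherwise put $v=b(\delta D)f$. Split $U$ into $U_1$ and $U_2$, with precisions $\varepsilon^{-2}/(1+\eta)$ and $\eta\varepsilon^{-2}/(1+\eta)$.

*The direction.* Let $\sigma=(1+\eta)^3\varepsilon/\sqrt{1+3\eta}$, so that $\sigma\ge(1+\eta)^{3/2}\varepsilon$. Lemma 2.1 gives $\mathcal E_\sigma(\mathcal G)>A-1$, and $U_1$ is precise enough for Lemma 2.2. Since $(1-\eta)\sigma\ge\varepsilon$, we obtain a unit vector $g$, independent of $(U_2,V)$, with $\langle g,Dv\rangle\ge\varepsilon\sqrt{A-1}$ except with probability $e^{-\eta^4(A-1)/4}$.

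The coordinates of $U_2$ have variance at most $2\varepsilon^2/\eta$, and $\sqrt{A-1}\ge(1-\eta)\sqrt A$. Hence the event
$$\Omega=\big\{\langle g,DU_2\rangle\ge(1-\eta)^2\varepsilon\sqrt A\big\}$$
satisfies $\mathbf P(\Omega^c)\le2e^{-\eta^4(A-1)/4}$.

*A monotone estimating equation.* The mean of $V$ is $\psi(\delta D)v$. Projecting this relation on $g$ alone would leave the terms $\langle g,D^3v\rangle,\langle g,D^5v\rangle,\dots$ uncontrolled. We use instead the semi-inner product
$$\langle x,y\rangle_g=\sum_{i\ge0}\eta^i\langle g,D^ix\rangle\langle g,D^iy\rangle,$$
with seminorm $|\cdot|_g$. Shifting the index gives $|Dx|_g\le\eta^{-1/2}|x|_g$. Expanding the even function $\psi'$, we get for $|t|\le h$
$$|\psi'(tD)x-x|_g\le Ch^2\eta^{-1}|x|_g\le\eta|x|_g .$$
Therefore $\Psi(t)=\langle\psi(tD)U_2-V,\ DU_2\rangle_g$ satisfies $\Psi'\ge(1-\eta)|DU_2|_g^2$ on $[-h,h]$.

Let $\hat\delta$ minimize $|\Psi|$ on this interval. By monotonicity, $|\Psi(\hat\delta)-\Psi(\delta)|\le|\Psi(\delta)|$. Writing $\zeta=\psi(\delta D)U_2-V$, we have on $\Omega$
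$$|\hat\delta-\delta|\le\frac{|\zeta|_g}{(1-\eta)|DU_2|_g}\le\frac{|\zeta|_g}{(1-\eta)^3\varepsilon\sqrt A}. \tag{2.3}$$

The vector $\zeta$ is centered Gaussian and independent of $g$. Its covariance has norm at most $\varepsilon^2(1+8h^2/\eta)\le(1+\eta)\varepsilon^2$. Given $g$, the variable $|\zeta|_g^2$ is thus a nonnegative Gaussian quadratic form with mean at most $m=\varepsilon^2(1+\eta)/(1-\eta)$. In particular $\mathbf E\exp(|\zeta|_g^2/4m)\le\sqrt2$. Together with (2.3) and $|\hat\delta-\delta|\le2h$, this gives (2.2).

*Perturbations.* By the Cauchy–Schwarz inequality for the likelihood ratio, the probability of $\Omega^c$ becomes at most $e^{\eta^2/2}\mathbf P(\Omega^c)^{1/2}$. The vector $\zeta$ stays independent of $g$ and acquires a mean of norm at most $2\eta\varepsilon$. Since (2.3) is deterministic and $|\cdot|_g\le2\|\cdot\|$, only the constants change. □

### 2.2 Center of symmetry

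Fix a reference point $\tau$. Integrate $dY$ against $1$, $\sqrt2\cos2\pi k(t-\tau)$ and $\sqrt2\sin2\pi k(t-\tau)$ for $1\le k\le K$, and let $V_0$ be artificial noise. This gives (2.1), with
$$b=\cos,\quad s=\sin,\quad D=\mathrm{diag}(k/K),\quad\delta=2\pi K(\theta-\tau),\quad\mathcal E_\sigma=\frac{I_\sigma(K)}{(2\pi K)^2}.$$
Apply Proposition 2.3 with a small multiple of $\eta$ in place of $\eta$. For large $A$ the exponential term is absorbed, which proves the upper bound of Theorem 1.1.

For Theorem 1.2 we proceed in stages. Let $K_j=\min(2^{j-1},K)$ for $1\le j\le J$, where $J$ is the first index with $K_J=K$. Put $h_j=h/(2\pi K_j)$, and write $I$ for $I_{(1+\eta)^3\varepsilon}$.

*Stage 0.* The statistic $Z=\sqrt2\int e^{2\pi it}dY(t)$ has mean $f_1e^{2\pi i\theta}$. Set $\hat\theta_0=\arg(Z^2)/(4\pi)$, and call the stage successful if $|\hat\theta_0-\theta|\le\eta h_1$. Since $\tau_0<1/4$, failure has probability at most $e^{-cf_1^2/\varepsilon^2}$. A point prior in (1.3) shows that this is at most $e^{-cI(1)/4\pi^2}$.

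*Stage $j\ge1$.* Take a grid of mesh $h_j$ with an independent uniform offset, and let $\tau_j$ be its point nearest to $\hat\theta_{j-1}$. Let $\hat\theta_j(\tau)$ be the estimator given by Proposition 2.3 with cut-off $K_j$ and reference point $\tau$. Set $\hat\theta_j=\hat\theta_j(\tau_j)$, and call the stage successful if $|\hat\theta_j-\theta|\le\eta h_j$.

Let $\Omega_j$ be the event that all stages before $j$ succeed. On $\Omega_j$ we have $|\tau_j-\theta|\le(\frac12+2\eta)h_j$. The grid is independent of the data, and has on average $1+4\eta$ points in that range. Summing over these points, we get for every function $\ell\ge0$
$$\mathbf E\big[\ell(\hat\theta_j-\theta)\mathbf 1_{\Omega_j}\big]\le(1+4\eta)\sup_{|\tau-\theta|\le h_j}\mathbf E\,\ell(\hat\theta_j(\tau)-\theta). \tag{2.4}$$

We always have $|\hat\theta_i-\hat\theta_{i-1}|\le3h_i/2$. So if the first failure occurs at stage $j\ge1$, the final error is at most $Ch_j$. Use (2.4) and (2.2), with an indicator loss for $j<J$ and quadratic loss for $j=J$. This yields
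$$\mathbf E(\hat\theta_J-\theta)^2\le\frac{1+C\eta}{I(K)}+C\sum_{j=1}^JK_j^{-2}e^{-cI(K_j)/K_j^2}.$$
For $K_j/2\le k\le K_j$, monotonicity gives $I(k)/k^2\le4I(K_j)/K_j^2$. The last sum is therefore bounded by one of the form in (1.5). Renaming $\eta$ proves the upper bound there. □

### 2.3 Estimation of the period

We show that the upper bound in (1.5) also holds for $\vartheta$ when $T$ is large. Constants may now depend on those in **(P)**.

*Stage 0.* For $\nu\in[1/\theta_2,1/\theta_1]$ and $k\ne1$, we have $|k/\theta-\nu|\gtrsim1+|k|$, because $\theta_2<2\theta_1$. Hence the mean of $T^{-1}\int e^{-2\pi i\nu t}dX(t)$ equals, up to $O(L/T)$, the first Fourier coefficient of $f$ times $\sin(x)/x$, where $x=\pi T(\nu-1/\theta)$.

Maximize the modulus of this statistic on a grid of mesh $T^{-2}$. This locates $\vartheta$ within any prescribed constant, except with probability $CT^2e^{-cT}$. The loss on failure is $O(T^2)$. Since $I(1)\lesssim T$, its contribution is absorbed by the term $k=1$ of (1.5).

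*Later stages.* Let $\tau$ be the period corresponding to a reference value $\vartheta_\tau$. Let $n=2N+1$ be the largest odd integer with $n\tau\le T$, and put $\lambda=\tau/\theta-1$. Cutting the record into segments of length $\tau$ gives observations $Y_j$, $|j|\le N$, of
$$x\mapsto f(x+\lambda j+\lambda x),\qquad|x|\le1/2, \tag{2.5}$$
in independent white noises of level $\tau^{-1/2}$.

First omit the term $\lambda x$. Put $m^2=(n^2-1)/12$ and $u_j=j/m$. Let $U$ and $V$ be the projections of $n^{-1}\sum Y_j$ and $n^{-1}\sum u_jY_j$ on the frequencies $|k|\le K$, where the $k$-th coefficient of the latter is divided by $i\,\mathrm{sign}(k)$ for $k\neq0$. In real coordinates this is (2.1), with $D=\mathrm{diag}(|k|/K)$, noise level $(n\tau)^{-1/2}=\varepsilon(1+O(1/T))$, and
$$\delta=2\pi Km\lambda=2\pi K\mu(\vartheta-\vartheta_\tau).$$
Here $\mu=\tau\sqrt{n^2-1}/T=1-O(1/T)$ is known.

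Now restore $\lambda x$. Let $p$ be a trigonometric polynomial of degree at most $K$ and norm one, extended by zero outside $[-1/2,1/2]$. On that interval $\|p'\|\le2\pi K$ and $\|p\|_\infty^2\le2K+1$, so
$$\big\|(1+\lambda)^{-1}p(\cdot/(1+\lambda))-p\big\|_{L^2(\mathbb R)}^2\lesssim K^2\lambda^2+K|\lambda|\lesssim h/T$$
whenever $|\delta|\le h$. By a change of variables and duality, the mean of $(U,V)$ changes by at most $CL\sqrt h\,\varepsilon$. For small $h$ this is less than $\eta\varepsilon$. Thus Proposition 2.3 applies at every cut-off. The stages of Section 2.2 go through, with factors $1+O(1/T)$ absorbed in $\eta$. □

### 2.4 Upper bounds in Theorem 1.3

Let $\sigma\in[\varepsilon,2\varepsilon]$, $A=I_\sigma(K)/K^2$ and $p=\max(2,3/\gamma)$. By **(G)** and $e^{-x}\le C_px^{-p}$,
$$\sum_{k\le K}k^{-3}e^{-cI_\sigma(k)/k^2}\lesssim A^{-p}K^{-2}=\frac{A^{1-p}}{I_\sigma(K)}.$$
This is $o(1/I_\sigma(K))$ in case (i), and $O(1/I_\sigma(K))$ in case (ii). □

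## 3 Proofs: lower bound results

We use the van Trees inequality [8] in the following form. In a smooth family with constant Fisher information $I$, the prior with density $r^{-1}\cos^2(\pi\theta/2r)$ on $[-r,r]$ has Bayes risk at least $1/(I+\pi^2/r^2)$.

### 3.1 Center of symmetry

Draw $f$ from a prior $\Pi$, and consider the resulting mixture for the signal $f^{[K]}(\cdot-\theta)$. Its Fisher information does not depend on $\theta$, because translations preserve the noise. At $\theta=0$ the score is
$$\varepsilon^{-2}\sum_{k=1}^K2\pi k\,\mathbf E[f_k\mid U]\,V_k,$$
and $V$ is pure noise, independent of $U$. So the information equals $\varepsilon^{-2}\mathbf E\|\hat f'\|^2$. Optimizing over $\Pi$, with $r=c/K$, gives the lower bound of Theorem 1.1.

For the full model, replace each atom of $\Pi$ by a nearly optimal prior from the definition of $\Delta=\Delta_\varepsilon(K)$. For every $\theta$, the new mixture is within $\Delta$ of the previous one in total variation, up to an arbitrarily small error. Estimators may be clipped to $[-r,r]$, which bounds the loss by $4r^2$. Hence, for $r\le\tau_0$,
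$$R_\varepsilon\ge\frac1{I_\varepsilon(K)+\pi^2/r^2}-4r^2\Delta. \tag{3.1}$$

Put $I^+=I_\varepsilon(K)+\pi^2/\tau_0^2$ and $r^2=\min\{\tau_0^2,1/(I^+\sqrt\Delta)\}$. The right side of (3.1) is then at least $(1-(\pi^2+4)\sqrt\Delta)/I^+$. This completes Theorem 1.2, and also Theorem 1.3 in model (1.1). □

### 3.2 The period

Let $\tau$ be the midpoint of $[\theta_1,\theta_2]$. Enlarge the window to length $n\tau$, with $n$ the smallest odd integer such that $n\tau\ge T$; this can only reduce the risk. Put $\varepsilon'=(n\tau)^{-1/2}$ and $I=I_{\varepsilon'}(K)$. In the notation of Section 2.3, restrict to $|m\lambda|\le r=B/\sqrt I$, with $B$ fixed. In both cases of Theorem 1.3, $Kr=O(1)$.

The map $g\mapsto g(\cdot/\theta)$, from $L^2[0,1]$ to $L^2$ of the window, has norm at most $2/\varepsilon$. As in Section 3.1, we may therefore replace $f$ by $f^{[K]}$ at a cost $\Delta_{\varepsilon/2}(K)$ in total variation. Omitting $\lambda x$ in (2.5) then costs $O(\sqrt T\,K|\lambda|L)=O(T^{-1/2})$.

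In the resulting mixture the information is constant. At $\lambda=0$, the score for $\lambda$ is $\tau\langle\hat f',\sum_jjY_j\rangle$. Here $\hat f$ depends only on $\sum_j Y_j$, and $\sum_jjY_j$ is independent pure noise. So the information for $m\lambda$ is $\varepsilon'^{-2}\mathbf E\|\hat f'\|^2$. We obtain
$$R_\varepsilon\ge\frac{1-o(1)}I\Big(\frac1{1+\pi^2/B^2}-4B^2\Delta_{\varepsilon/2}(K)-o(1)\Big).$$
Take $B$ large in case (i), and $B=1$ in case (ii). Since $\varepsilon'/\varepsilon\to1$, Theorem 1.3 follows. □

## 4 Appendix: technical lemmas

### 4.1 Proof of Lemma 2.1

By scaling, take $\sigma=1$. Any prior on $\mathcal G$ comes from a finitely supported law of $(t,f)$, in which $t$ may depend on $f$. For $a,u\in[0,1]$ put
$$X_u=b(tD)^uf,\qquad\Gamma_a=\mathrm{Id}+aD^2,\qquad Z=\Gamma_a^{1/2}X_u+\xi,\qquad\hat X=\mathbf E[X_u\mid Z].$$
Define the smooth functions
$$e(a,u)=\mathbf E\|D\hat X\|^2,\qquad\Phi(a,u)=\mathrm{KL}\big(\mathcal L(Z)\,\|\,\mathcal L(\xi)\big).$$
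The function $e$ is nondecreasing in $a$, and $e(0,0)\ge\mathcal E_1(\mathcal F)$. We shall show that a small increase of $a$ compensates for moving $u$ from 0 to 1.

*Derivatives of $\Phi$.* Let $M_r$ be a random vector whose finitely many atoms move smoothly with $r$. Let $L_r$ be the likelihood ratio of $M_r+\xi$ with respect to $\xi$. The gradient of $\log L_r$ is the posterior mean of $M_r$, and the score $\partial_r\log L_r$ has mean zero. Thus
$$\frac d{dr}\mathbf E\log L_r(M_r+\xi)=\mathbf E\big\langle\dot M_r,\ \mathbf E[M_r\mid M_r+\xi]\big\rangle .$$
This is a form of the identity of Guo, Shamai and Verdú [10]. It gives
$$\partial_a\Phi=e/2,\qquad\partial_u\Phi=\mathbf E\big\langle\Gamma_a\log b(tD)X_u,\ \hat X\big\rangle .$$

Expand $\log b(tD)=\sum_{i\ge1}\beta_iw_iD^{2i}$, where $w_i=(t/h)^{2i}\in[0,1]$ and the $\beta_i$ are deterministic. For small $c_0$,
$$\kappa:=\sum_i|\beta_i|\le Ch^2\le\eta^2/6 .$$
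Write $\mathbf E[w_iX_u\mid Z]=\mathbf E[w_i\mid Z]\hat X+q_i$, where $q_i=\mathrm{Cov}(w_i,X_u\mid Z)$. Since $\|\Gamma_aD^{2i-2}\|\le2$,
$$|\partial_u\Phi|\le2\sum_i|\beta_i|\,\mathbf E\big[(\|D\hat X\|+\|Dq_i\|)\|D\hat X\|\big]\le3\kappa e+\sum_i|\beta_i|\,\mathbf E\|Dq_i\|^2. \tag{4.1}$$

*The covariance terms.* Fix $u$. Observing $Z$ is equivalent to observing $X_u+\xi$ together with the path $(a'DX_u+B_{a'})_{a'\le a}$, where $B$ is an independent Brownian motion. By the filtering equation [13, Chap. 8], the martingale $\hat w_i(a)=\mathbf E[w_i\mid Z]$ satisfies $d\hat w_i=\langle Dq_i,d\tilde B\rangle$, with $\tilde B$ the innovation Brownian motion. As $\hat w_i\in[0,1]$,
$$\int_0^1\mathbf E\|Dq_i\|^2\,da\le1. \tag{4.2}$$

*Integration.* Consider the widening tent $\chi(a,u)=(\eta+6\kappa u-|a-3\eta/2|)_+$. Its support in $a$ lies in $[0,3\eta]$, and its integral is $(\eta+6\kappa u)^2$. On the support, $\partial_u\chi=6\kappa$ and $|\partial_a\chi|=1$ almost everywhere. Since $\partial_ue=2\partial_a\partial_u\Phi$, integration by parts and (4.1)–(4.2) give
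$$\frac d{du}\int\chi e\,da=\int_{\{\chi>0\}}\big(6\kappa e-2\,\partial_a\chi\,\partial_u\Phi\big)\,da\ge-2\kappa .$$
By monotonicity of $e$ in $a$, it follows that $(\eta+6\kappa)^2e(3\eta,1)\ge\eta^2e(0,0)-2\kappa$. Therefore
$$(1+3\eta)\,e(3\eta,1)\ge(1+\eta)^2e(3\eta,1)\ge\mathcal E_1(\mathcal F)-1/3 .$$
Finally, $\Gamma_{3\eta}\le(1+3\eta)\mathrm{Id}$. Observing $X_1$ with precision $1+3\eta$ in every coordinate can thus only increase the left side. □

### 4.2 Proof of Lemma 2.2

We use the following case of Borell's reverse hypercontractive inequality [2]. If $\xi,\xi'$ are standard Gaussian vectors with correlation $(1+\eta)^{-1/2}$, and $F>0$, then
$$\mathbf E\big[\mathbf E[F(\xi')\mid\xi]^{-\eta}\big]\le\exp\big(-\eta\,\mathbf E\log F(\xi')\big). \tag{4.3}$$
Its use to turn expectations into tail bounds follows Liu, van Handel and Verdú [14]; see [15] for a related amplification of tests. The selection step below is a form of exponential weighting [12].

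Take $\sigma=1$, and first let $\mathcal G$ be finite. Consider rules $G$ with values in the convex hull of $D\mathcal G$. The gain $\mathbf E[2\langle G(v+\xi),Dv\rangle-\|G(v+\xi)\|^2]$ is concave in $G$. It is affine and continuous in the prior, which ranges over a compact simplex. By the minimax theorem [7], supremum and minimum can be exchanged. Hence some $G$ has gain at least $A$ at every $v\in\mathcal G$.

Let $Y$ be the observation, of precision $(1+\eta)^2$. Add noise to obtain $Y'$, of precision $1+\eta$. Split $Y'$ into $Y_1$ and $Y_2$, of precisions $1$ and $\eta$. With $\beta=\eta^2/2$, put
$$F=\exp\big(\beta\{2\langle G(Y_1),DY_2\rangle-\|G(Y_1)\|^2\}\big),\qquad Z=\mathbf E[F\mid Y].$$
The variable $Z$ is a statistic, since only the auxiliary noise is integrated out. Applying (4.3) to $\mathbf E[F\mid Y']$, and then Jensen's inequality, gives
$$\mathbf E_vZ^{-\eta}\le e^{-\eta\beta A}.$$

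Given $Y$, draw the auxiliary noise from its law tilted by $F/Z$. Output $g=G(Y_1)/\|G(Y_1)\|$, or a fixed unit vector if $G(Y_1)=0$. Let $\tilde{\mathbf P}$ be the resulting joint law, under which the law of $Y$ is unchanged. Let $\mathcal B=\{\langle g,Dv\rangle<(1-\eta)\sqrt A\}$. Integrating out $Y_2$ under the untilted law,
$$\tilde{\mathbf E}[Z\mathbf 1_{\mathcal B}]=\mathbf E[F\mathbf 1_{\mathcal B}]\le\mathbf E\big[e^{\beta\{2\langle G,Dv\rangle-(1-\eta)\|G\|^2\}}\mathbf 1_{\mathcal B}\big]\le e^{\beta(1-\eta)A}.$$
By Hölder's inequality,
$$\tilde{\mathbf P}(\mathcal B)\le\big(\tilde{\mathbf E}[Z\mathbf 1_{\mathcal B}]\big)^{\frac\eta{1+\eta}}\big(\mathbf EZ^{-\eta}\big)^{\frac1{1+\eta}}\le\exp\Big(-\frac{\beta\eta^2A}{1+\eta}\Big)\le e^{-\eta^4A/4}.$$

For general $\mathcal G$, note that the Markov kernels from $\mathbb R^d$ to the unit sphere form a weak* compact set. Each $v$ imposes an upper bound on the probability of an open set, which is a closed constraint. We have just shown that any finitely many of these constraints can be met, so all of them can. □

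### 4.3 Proof of Theorem 1.4

*The information.* Put $s_k=a_k^2/\varepsilon^2$. This sequence decreases, and $a_k^2\sim M(2-2\alpha)k^{-1-2\alpha}$.

For $S_\alpha$, use in (1.4) the linear rule with weights $w_k=s_k/(1+s_k)$. Coordinate $k$ contributes $(2\pi k)^2\{(2w_k-w_k^2)f_k^2/\varepsilon^2-w_k^2\}$. Since $2w_k-w_k^2$ decreases, Abel summation shows that the total is smallest at $f_k^2=a_k^2$. Independent random signs on the $a_k$, $k\le K$, give an upper bound. Thus
$$\sum_{k\le K}(2\pi k)^2\varphi_S(s_k)\le I_\varepsilon(K)\le\sum_{k\le K}(2\pi k)^2\varphi_H(s_k). \tag{4.4}$$

For $H_\alpha$, equality holds on the right. Indeed, at unit noise the Bayes rule for $\pm a$ is $G(y)=a\tanh(ay)$. Its gain $\mathbf E[2xG(x+N)-G^2(x+N)]$ is even in $x$ and equals $\varphi_H(a^2)$ at $x=a$. For $x\ge a$, its derivative is $2\mathbf EG+2\mathbf E[(x-G)G']\ge0$.

We have $\varphi_S(s)\le\varphi_H(s)\le s\min(1,s+s^2)\le3\varphi_S(s)$, and both functions are equivalent to $s^2$ at zero. So, for both classes,
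$$I_\varepsilon(K)\asymp\sum_{k\le K}k^2s_k\min(1,s_k). \tag{4.5}$$
The same holds for the subclasses in the last part of the theorem: the lower bound is inherited from $S_\alpha$, and random signs on any member give the upper bound. Since $\min(1,s_k)$ is nonincreasing, **(G)** holds with $\gamma=2\alpha$.

*The tail.* Replacing the coefficients beyond $K$ by $\pm a_k$ preserves $S_\alpha$ and $H_\alpha$. For the subclasses, we randomize the existing signs. Random signs on coefficients $g_k$, at noise level $\sigma$, give
$$1+\chi^2=\prod_{k>K}\cosh(g_k^2/\sigma^2)\le\exp\Big(\sum_{k>K}\frac{g_k^4}{2\sigma^4}\Big).$$
Finitely many random signs approximate this mixture in total variation. With $k_1=\varepsilon^{-4/(1+4\alpha)}$, we get $\Delta_{\varepsilon/2}(K)^2\lesssim(k_1/K)^{1+4\alpha}$ for $K\ge k_1$.

*The case $\alpha<1/4$.* Take for $K$ a large multiple of $k_1$. By (4.5), $I_\sigma(K)\asymp\varepsilon^{-4}K^{1-4\alpha}\asymp k_1^2$ for $\sigma\asymp\varepsilon$, and Theorem 1.3(ii) applies.

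*The case $\alpha\ge1/4$.* Take $K=\lceil k_1\log^{1/4}(1/\varepsilon)\rceil$. For $\alpha>1/4$, the sums in (4.4) are Riemann sums, equivalent to the stated integral expressions. For $\alpha=1/4$, both are equivalent to
$$4\pi^2(3M/2)^2\varepsilon^{-4}\log(K/k_0)\sim6\pi^2M^2\varepsilon^{-4}\log(1/\varepsilon).$$
In each case $I_{2\varepsilon}(K)/K^2\to\infty$, so Theorem 1.3(i) applies. Letting $\eta\to0$ proves everything except the sharp lower bound on $R_\varepsilon$ for $S_\alpha$ with $\alpha>1/4$.

For that bound, take $f_0=0$ and $f_1^2=\log(1/\varepsilon)$. Let $f_k\sim\mathcal N(0,(1+\eta)a_k^2)$ independently for $2\le k\le K$, and let $f_k=\pm a_k$ with random signs beyond $K$.

Consider the infinite Gaussian sequence. Kolmogorov's strong law applies to the variables $k^2f_k^2$, because $\sum_kk^4a_k^4/k^{4-4\alpha}<\infty$. It shows that $\inf_n\big(\sum_{k=2}^nk^2f_k^2-Mn^{2-2\alpha}\big)$ is almost surely finite. Our prior therefore gives $S_\alpha$ probability $1-o(1)$, and conditioning on $S_\alpha$ changes the mixtures by $o(1)$ in total variation.

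The score computation of Section 3.1 holds for the unconditioned Gaussian prior. It gives the information
$$4\pi^2\varepsilon^{-2}\log(1/\varepsilon)+\sum_{k=2}^K(2\pi k)^2\varphi_S((1+\eta)s_k)\le\big((1+\eta)^2+o(1)\big)\sum_{k\le K}(2\pi k)^2\varphi_S(s_k).$$
The argument leading to (3.1) applies with this information and with $o(1)$ in place of $\Delta$. Letting $\eta\to0$ ends the proof. □

## References

[1] P. J. Bickel and Y. Ritov. Efficient estimation in the errors in variables model. *Ann. Statist.*, 15:513–540, 1987.

[2] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180:225–234, 1982.

[3] I. Castillo. Semi-parametric second-order efficient estimation of the period of a signal. *Bernoulli*, 13:910–932, 2007.

[4] I. Castillo and E. Cator. Semiparametric Gaussian white noise models in the non-regular case. Preprint, 2007. See also: Semiparametric shift estimation based on the cumulated periodogram for non-regular functions. *Electron. J. Stat.*, 5:102–126, 2011.

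[5] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

[6] A. Dalalyan, G. Golubev and A. Tsybakov. Penalized maximum likelihood and semiparametric second order efficiency. *Ann. Statist.*, 34:169–201, 2006.

[7] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39:42–47, 1953.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[9] G. K. Golubev. Estimating the period of a signal of unknown shape corrupted by white noise. *Probl. Inf. Transm.*, 24:288–299, 1988.

[10] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51:1261–1282, 2005.

[11] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.

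[12] G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, 52:3396–3410, 2006.

[13] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*, 2nd edition. Springer, 2001.

[14] J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2:103–163, 2019.

[15] A. Nagda and A. S. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050, 2026.

[16] P. Serra. A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821, 2026.

[17] Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
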